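\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\step}{\mathrm{Step}}
\newcommand{\round}[1]{\lceil #1\rfloor}
\newcommand{\poly}{\mathrm{poly}}

\title{ReLU and Step Networks\\ under All Floating-Point Formats at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

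\begin{document}
\maketitle

\begin{abstract}
Results on the expressive power of floating-point neural networks are statements about infinitely many number formats, and each has required its own case analysis. We show that the dependence of a $\relu$ or $\step$ network on the format obeys a general law. We first consider $p$-bit significands with unbounded exponents, and prove that the first-order theory of floating-point addition and multiplication by constants is decidable uniformly in $p$. The precisions in which a given statement holds form an eventually periodic set, which can be computed. The exact worst-case rounding error of a network, when finite, is a computable rational function of $2^{-p}$ for all large $p$ in each residue class. Deciding whether a network violates a linear specification in \emph{some} precision is NP-complete, as under exact arithmetic, although the first such precision can be exponentially large. When the weights are unknown, the two activation functions separate: whether an architecture memorizes a given dataset in some precision is in NP for $\step$ networks and undecidable for three-layer $\relu$ networks. We then extend decidability and NP-completeness to all formats with bounded exponents, including subnormal numbers and overflow.
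\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in the theory of deep learning is to determine what a network computes and what it could compute with other weights. Under exact arithmetic, the classical theorems on approximation and memorization \cite{cybenko,baum} are accompanied by general tools. Every first-order question about a $\relu$ network is decidable \cite{tarski}, and the existence of an input that violates a linear specification is an NP-complete problem \cite{katz,salzer}.

Computers use floating-point arithmetic instead. Park, Hwang, Lee, and Park \cite{park24} proved that $\relu$ and $\step$ networks still memorize and approximate in this setting, and later works treated other activations and summation orders \cite{hwang25,park26}. Here there is no longer a single arithmetic. The key lemmas assert that a small network has some property \emph{for every precision $p$}, and they are proved by long case analyses. Such analyses are delicate. For instance, the illustrative two-neuron network in \cite[Section 3.2]{park24} is stated to vanish for $x<1$, but equals $1/2$ at the largest float below $1$. That slip is harmless. More seriously, a published error bound for double-word addition was later refuted \cite{joldes}.

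Existing tools cover only parts of the problem. Exhaustive search and bit-level solvers treat one format at a time. Symbolic floating-point arithmetic \cite{symbolic} treats a variable $p$, but only on given inputs. Zhang and Aiken \cite{zhang} reduce properties of addition networks to linear integer arithmetic through an abstraction that is sound but incomplete. Automata decide additive statements about \emph{integers} of all word lengths \cite{buchi,basin}. However, floating-point addition first shifts one significand by a data-dependent amount, and a finite automaton cannot perform such shifts. Alsmann, Lange, and S\"alzer \cite{alsmann} identify this alignment as the obstacle in network verification. They obtain a PSPACE upper bound when the exponent width is fixed and leave general formats open.

One might hope that large precisions simply behave like the reals, but they do not. We give a small $\relu$ network with integer parameters that is identically zero under exact arithmetic, and is identically zero in precision $p$ if and only if $6\nmid p+1$. It vanishes at the precisions of bfloat16, float16, float64, and float128, but not at that of float32.

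\subsection{Summary of contribution}

We show that periodicity of this kind is the only thing that can happen. To our knowledge, no complete decision procedure covering all precisions was previously known, even for universally quantified statements about floating-point sums.

We begin with the set $\F_p$ of floats with a $p$-bit significand and an unbounded exponent.
\begin{itemize}
\item Theorem~\ref{thm:main} states that every first-order statement built from linear inequalities and given networks holds for an eventually periodic set of precisions, and that this set is computable.
\item Theorem~\ref{thm:cone} and Corollary~\ref{cor:error} compute optimal error bounds. For large $p$ in each residue class, the worst-case absolute and relative errors are infinite or rational functions of $2^{-p}$.
\item Theorem~\ref{thm:np} shows that the existence of a counterexample in some precision is NP-complete. Proposition~\ref{prop:late} shows that the first counterexample may require exponentially many bits.
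\item Theorem~\ref{thm:mem} treats unknown weights. Memorization in some precision is in NP for $\step$ networks and undecidable for $\relu$ networks. Both problems are decidable under exact arithmetic.
\end{itemize}
We then turn to the formats $\F_{p,q}$ with a $q$-bit exponent.
\begin{itemize}
\item Theorem~\ref{thm:mainpq} shows that the truth of a statement is a Presburger condition on the precision and the exponent range. Hence one can decide whether it holds in all formats.
\item Theorem~\ref{thm:nppq} shows that verification remains NP-complete, whether the format is unknown or $p$ and $q$ are given in binary. Thus, for linear specifications, no restriction on the exponent width is needed. We do not treat the bit-vector specifications behind the PSPACE lower bound of \cite{henzinger}.
\end{itemize}

The main idea is to avoid alignment altogether. We write numbers in fixed-point notation, cut the digits into rows of length $p$, and stack the rows. Boundedly many rows suffice, and an automaton that reads the $p$ columns can check both linear inequalities and membership in $\F_p$.

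Several ingredients have known antecedents. Eliminating quantifiers by automata is due to B\"uchi \cite{buchi}. Lemma~\ref{lem:gap} is an Ehrenfeucht--Fra\"iss\'e argument, and grouping floats by exponent gaps appears for a fixed precision in \cite{lefaucheux}. Finkel and Leroux \cite{finkel} proved that closed convex hulls of regular sets of integer vectors are polyhedral; Lemma~\ref{lem:extreme} is a version for words of a prescribed length. Lemma~\ref{lem:power} follows the spirit of the NP bound for existential B\"uchi arithmetic \cite{guepin}.

\subsection{Organization}
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:fp} and~\ref{sec:fpq} state the results for $\F_p$ and $\F_{p,q}$, and Sections~\ref{sec:pffp} and~\ref{sec:pffpq} prove them. Section~\ref{sec:disc} discusses their limits, and Section~\ref{sec:concl} concludes.

\section{Problem setup and notations}\label{sec:setup}

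\subsection{Notations}
We write $\N=\{0,1,\dots\}$. The precision is an integer $p\ge1$, and $u=2^{-p}$. The ring of rational Laurent polynomials in $u$ is $\Q[u^{\pm1}]$. For $x\ne0$, its exponent is $e(x)=\lfloor\log_2|x|\rfloor$.

A set of precisions is \emph{eventually periodic} if, for some $p_0$ and $M$, the membership of $p\ge p_0$ depends only on $p\bmod M$. To compute such a set means to output $p_0$, $M$, and its elements below $p_0+M$. A \emph{Presburger set} is a subset of $\Z^n$ that is first-order definable in $(\Z,+,<)$. Presburger subsets of $\N$ are effectively eventually periodic.

\subsection{Floating-point numbers}
We use the formats of \cite{park24}. The first is
$$\F_p=\{m2^k: m,k\in\Z,\ |m|<2^{p+1}\}.$$
For $q\ge2$, let $e_{\min}=2-2^{q-1}$ and $e_{\max}=2^{q-1}-1$. The second format $\F_{p,q}$ consists of those $x\in\F_p$ that are multiples of $u2^{e_{\min}}$ and satisfy $|x|<2^{e_{\max}+1}$. For example, float32 is $\F_{23,8}$.

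\subsection{Floating-point operations}
Let $\round{t}$ be the element of $\F_p$ nearest to $t$, with ties resolved to an even significand. The operations $\oplus,\ominus,\otimes$ round the exact sum, difference, and product. Rounding is monotone and commutes with multiplication by $\pm2^k$. For real $t$ and distinct $x,y\in\F_p$,
\begin{equation}\label{eq:basic}
|\round t-t|\le\tfrac u2\min\{|t|,|\round t|\},\qquad |x-y|\ge\tfrac u2\max\{|x|,|y|\}.
\end{equation}
By monotonicity, the second bound also holds for $|x\ominus y|$. If $y\le x\le2y$, then $x\ominus y$ is exact \cite{sterbenz}. In $\F_{p,q}$, rounding follows IEEE 754, with gradual underflow, $\pm\infty$, and NaN. We identify the two signed zeros.

\subsection{Neural networks}
An \emph{architecture} is a finite list of neurons. Each neuron has an ordered list of summands. A summand is a bias, or a weight times an input or an earlier neuron. The neuron adds its summands from left to right and applies the activation function, which is $\relu(t)=\max\{t,0\}$ or $\step(t)=\mathbf 1[t\ge0]$. The last neuron is the output and has no activation. The architecture has \emph{$L$ layers} if its neurons form $L$ consecutive groups, each reading only the previous group, with the first reading the inputs. These are the architectures of \cite{park24}.

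A \emph{network} $f$ is an architecture with biases in $\Q[u^{\pm1}]$ and weights of the form $cu^r$, where $c\in\Q$ and $r\in\Z$. It is \emph{rational} if no parameter depends on $u$. To obtain $f(\bx;\F)$, we round all parameters and operations to the format $\F$. To obtain $f(\bx;\R)$, we round nothing.

\subsection{Formulas}
A \emph{form} is an expression $\sum_{j=0}^n c_jx_j$ with $c_j\in\Q[u^{\pm1}]$, where $x_0=1$ throughout. Forms are evaluated exactly. A \emph{formula} is built from inequalities $F\ge0$, with $F$ a form, by Boolean connectives and quantifiers over $\F_p$. We write $\F_p\models\varphi(\bx)$ if $\varphi$ holds at $\bx\in\F_p^n$. A \emph{sentence} has no free variables. A formula is \emph{existential} if it consists of existential quantifiers followed by a quantifier-free formula.

When measuring sizes, we write rationals in binary and powers of $u$ in unary. After clearing denominators, every inequality reads
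\begin{equation}\label{eq:form}
F=\sum_{j=0}^n\sum_{|r|\le R}c_{j,r}u^rx_j\ge0,\qquad c_{j,r}\in\Z,\qquad \sum_{j,r}|c_{j,r}|\le C,
\end{equation}
for some integers $R\ge0$ and $C\ge1$.

\subsection{Memorization}
A \emph{dataset} is a finite set of pairs $(\bz_i,y_i)$ with dyadic rational entries and distinct $\bz_i$. An architecture \emph{memorizes it in precision $p$} if these entries lie in $\F_p$ and some choice of parameters in $\F_p$ gives $f(\bz_i;\F_p)=y_i$ for all $i$.

\section{Neural networks under all $\F_p$}\label{sec:fp}

This section states our results for unbounded exponents. Their proofs are in Section~\ref{sec:pffp}.

\subsection{Decidability results}
Although formulas contain no symbol for rounding, they can describe networks.

\begin{lemma}\label{lem:net}
There is a nondeterministic polynomial-time algorithm that, given a network $f$, outputs existential formulas whose disjunction over all runs defines $y=f(\bx;\F_p)$ for every $p$. The biases may also be forms in additional variables.
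\end{lemma}

The exact value $f(\bx;\R)$ may be used in inequalities as well. Indeed, for each activation pattern it is a form, and the pattern is described by linear inequalities.

\begin{theorem}\label{thm:main}
For every sentence $\varphi$, the set $\{p:\F_p\models\varphi\}$ is eventually periodic and can be computed from $\varphi$. Conversely, every eventually periodic set of precisions arises in this way.
\end{theorem}

Thus one can compute the precisions in which two networks agree, in which a network is monotone, injective, or robust, or in which some choice of biases makes it equal to another network. The $\relu$ implementation of $\mathbf 1[x\ge z]$ under $\F_p$ in \cite{park24}, scaled so that $1\le z<2$, is correct if and only if one such sentence holds for all $p$. The theorem also provides a cutoff: a sentence that holds for all $p<p_0+M$ holds for all $p$.

\subsection{Worst-case error results}
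Theorem~\ref{thm:main} checks a proposed error bound. The next result allows us to find the best one.

\begin{theorem}\label{thm:cone}
Let $\varphi(x_1,\dots,x_n)$ be a formula with solution set $S_p\subset\F_p^n$. One can compute $p_0$, $M$, and finite sets $V_0,\dots,V_{M-1}\subset\Q[u^{\pm1}]^{n+1}$ with the following property. For every $p\ge p_0$, the closed convex cone generated by $\{(1,\bx):\bx\in S_p\}$ is generated by $V_{p\bmod M}$, evaluated at $u=2^{-p}$.
\end{theorem}

In particular, the closed convex hull of the graph of a floating-point network is a polyhedron whose number of faces stays bounded as $p\to\infty$.

\begin{corollary}\label{cor:error}
Let $g,h$ be forms with $h>0$ on every $S_p$. For all $p$ beyond a computable threshold in each residue class modulo $M$, the value $\sup_{S_p}g/h$ is $+\infty$, $-\infty$, or a fixed computable element of $\Q(u)$. If $h=1$, this element lies in $\Q[u^{\pm1}]$.

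The same conclusions hold, respectively, for the worst-case relative and absolute errors
$$\sup_{\bx:\,f(\bx;\R)\ne0}\frac{|f(\bx;\F_p)-f(\bx;\R)|}{|f(\bx;\R)|}\qquad\text{and}\qquad\sup_{\bx}|f(\bx;\F_p)-f(\bx;\R)|$$
of any network on any domain defined by a formula.
\end{corollary}

Optimal bounds of this shape were known for individual operations, such as $u/(2+u)$ for one addition \cite{rump}. Residue classes are necessary in general. For $p\ge3$, the worst relative error of $3\otimes x$ occurs when $3x$ is the least odd multiple of $3$ above $2^{p+1}$. It equals $u/(2+u)$ for even $p$ and $u/(2+5u)$ for odd $p$.

\subsection{Complexity results}
A \emph{verification instance} consists of a rational network $f$ and a quantifier-free formula $\psi(\bx,y)$ that describes unwanted behavior. A \emph{counterexample in $\F$} is an input $\bx\in\F^d$ for which $f(\bx;\F)$ is finite and $\psi(\bx,f(\bx;\F))$ holds.

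\begin{theorem}\label{thm:np}
It is NP-complete to decide whether an existential sentence holds in some $\F_p$, and whether a verification instance has a counterexample in some $\F_p$. For a positive instance of size $s$, one can take $p\le2^{\poly(s)}$. Both problems remain NP-complete if $p$ is given in binary.
\end{theorem}

Membership in NP cannot be proved by guessing the digits of a counterexample, as the following example shows.

\begin{proposition}\label{prop:late}
For each $n\ge1$, there is a $\relu$ network $f$ with one input and $O(n)$ integer parameters of $O(n)$ bits, all lying in $\F_1$, such that $f(\,\cdot\,;\R)\equiv0$ and
$$f(\,\cdot\,;\F_p)\not\equiv0\iff 2\cdot3^{n-1}\text{ divides }p+1.$$
\end{proposition}

\subsection{Memorization results}
So far the weights were given. Allowing them to vary separates the two activation functions.

\begin{theorem}\label{thm:mem}
For an architecture and a dataset, let $P$ be the set of precisions in which the architecture memorizes the dataset.
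\begin{enumerate}
\item For $\step$ architectures, $P$ is eventually periodic and computable, and deciding whether $P\ne\emptyset$ is in NP.
\item For $\relu$ architectures, it is undecidable whether $P\ne\emptyset$, even with three layers, no biases, and all data in $\{0,1\}$. When $P\ne\emptyset$, no computable function of the instance bounds $\min P$.
\end{enumerate}
\end{theorem}

By \cite{park24}, a sufficiently large $\relu$ architecture memorizes any dataset. Part 2 says that, for a \emph{given} architecture, no algorithm can tell whether more precision will ever suffice. It also shows that Theorem~\ref{thm:main} fails if products of two variables are allowed.

\section{Neural networks under all $\F_{p,q}$}\label{sec:fpq}

We treat the exponent range by means of two distinguished variables $\nu,\omega$. A formula $\varphi(\nu,\omega)$ \emph{holds in $\F_{p,q}$} if $\F_p\models\varphi(2^{e_{\min}},2^{e_{\max}})$. The following lemma shows that this covers statements about networks evaluated in $\F_{p,q}$. The proofs for this section are in Section~\ref{sec:pffpq}.

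\begin{lemma}\label{lem:netpq}
With $\nu=2^{e_{\min}}$ and $\omega=2^{e_{\max}}$, one existential formula defines $x\in\F_{p,q}$ for all $p,q$. For rational networks, Lemma~\ref{lem:net} holds for the relation $y=f(\bx;\F_{p,q})$, and for the property that an overflow occurs on input $\bx$.
\end{lemma}

\begin{theorem}\label{thm:mainpq}
For every formula $\varphi(x_1,\dots,x_n)$, the set
$$\{(p,e_1,\dots,e_n):\F_p\models\varphi(2^{e_1},\dots,2^{e_n})\}$$
is a Presburger set, and a definition of it can be computed. Consequently, it is decidable whether a formula $\varphi(\nu,\omega)$ holds in every $\F_{p,q}$ that satisfies a given system of linear inequalities in $p$ and $2^q$.
\end{theorem}

For example, the standing assumptions $q\ge5$ and $4\le p\le2^{q-2}+2$ of \cite{park24} form such a system.

\begin{theorem}\label{thm:nppq}
It is NP-complete to decide whether a verification instance has a counterexample in some $\F_{p,q}$ that satisfies a given system of linear inequalities in $p$ and $2^q$. The same holds for a single format with $p$ and $q$ given in binary.
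\end{theorem}

\section{Proofs of results under $\F_p$}\label{sec:pffp}

\subsection{Technical lemmas}
We first show that a formula cannot measure large gaps between exponents. Let $G\ge1$ be an integer. For $\bx,\by\in\F_p^n$, extended by $x_0=y_0=1$, write $\bx\sim_G\by$ if the following hold.
\begin{itemize}
\item Each $y_j$ equals $x_j$ times a power of two.
\item Whenever $x_i,x_j\ne0$, the integers $e(x_i)-e(x_j)$ and $e(y_i)-e(y_j)$ are equal, or both exceed $G$, or both are less than $-G$.
\end{itemize}
This relation is symmetric, and it implies $\sim_{G'}$ for $G'\le G$.

\begin{lemma}\label{lem:gap}
For every formula $\varphi$ one can compute an integer $\kappa\ge1$ such that, for all $p$, tuples with $\bx\sim_{\kappa p}\by$ give $\varphi$ the same truth value. If $\varphi$ is quantifier-free, then $\kappa$ is polynomial in its size.
\end{lemma}
\begin{proof}
For the inequality \eqref{eq:form}, take $\kappa=2R+1+\lceil\log_2C\rceil$ and $G=\kappa p$. Order the nonzero entries by decreasing exponent; the same order works for $\bx$ and $\by$. Split this list into maximal runs on which $y_j/x_j$ is constant. In both tuples, consecutive runs are separated by an exponent gap larger than $G$.

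The contribution of a run to $F(\by)$ is a positive multiple of its contribution to $F(\bx)$. If all contributions vanish, then $F(\bx)=F(\by)=0$. Otherwise, take the first run with a nonzero contribution, and let $e$ be its least exponent in $\bx$. Its contribution is a nonzero multiple of $2^{e-p-Rp}$. The later runs together contribute less than $C2^{e-G+Rp}\le2^{e-p-Rp}$ in absolute value. So this run determines the sign of $F(\bx)$, and likewise of $F(\by)$.

For Boolean connectives, take the larger constant. For a quantifier, multiply the constant by three. To justify this, we show that if $\bx\sim_{3G}\by$, then every $x'$ has a partner $y'$ with $(\bx,x')\sim_G(\by,y')$.

If $x'=0$, take $y'=0$. If $|e(x')-e(x_i)|\le G$ for some nonzero $x_i$, take $y'=x'y_i/x_i$. The new differences are then equal in the two tuples, or have the same sign and absolute value above $2G$. Otherwise, $e(x')$ is more than $G$ away from all exponents of $\bx$. If it lies between two consecutive ones, their gap is at least $2G+2$. The corresponding gap of $\by$ is equal to it or exceeds $3G$, so it is also at least $2G+2$. Hence we can always rescale $x'$ to a number $y'$ whose exponent has the same position in the order and is more than $G$ away from all exponents of $\by$.
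\end{proof}

For $x\in\F_p$, $k\in\Z$, and $0\le i<p$, let $x[k,i]\in\{-1,0,1\}$ be the sign of $x$ times the binary digit of $|x|$ of weight $2^{kp+i}$. We call $k$ the \emph{row} and $i$ the \emph{column}. Thus
\begin{equation}\label{eq:rows}
x=\sum_k u^{-k}\sum_{i=0}^{p-1}2^i\,x[k,i].
\end{equation}
A tuple is \emph{$K$-bounded} if all its nonzero digits lie in rows $-K,\dots,K$. Its \emph{code} is the word of length $p$ whose $i$-th letter is $(x_j[k,i])_{0\le j\le n,\,|k|\le K}$. The alphabet does not depend on $p$.

Given $\kappa$, we \emph{compress} a tuple by shrinking every gap between consecutive exponents that exceeds $\kappa p$ to $\kappa p+1$. We keep the signs, the significands, and $x_0=1$. The result is $\sim_{\kappa p}$-related to the original and is $K$-bounded for
\begin{equation}\label{eq:K}
K=n(\kappa+1)+1.
\end{equation}

\begin{lemma}\label{lem:regular}
For every formula $\varphi$ and every $K$, the codes of the $K$-bounded solutions of $\varphi$, over all $p$, form a regular language. An automaton for it can be computed.
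\end{lemma}
\begin{proof}
The valid codes form a regular language. Indeed, a nonzero array of digits of one sign represents a float exactly when its support lies in $p+1$ consecutive positions. If the leading digit is at $(k,i)$, this means that all nonzero digits lie in row $k$ at columns at most $i$, or in row $k-1$ at columns at least $i$. An automaton can check this, and also that $x_0=1$. We intersect all languages below with this one and use induction on $\varphi$.

For the inequality \eqref{eq:form}, put $D_{k,i}=\sum_{j,r}c_{j,r}x_j[k+r,i]$. This number is determined by the $i$-th letter, satisfies $|D_{k,i}|\le C$, and gives
$$F=\sum_{|k|\le K+R}\ \sum_{i=0}^{p-1}D_{k,i}2^{kp+i}.$$
Visit the positions in order of increasing weight. Start with the carry $\gamma=0$ and update it to $\lfloor(\gamma+D_{k,i})/2\rfloor$. Then $|\gamma|\le C$ throughout. The remainders are nonnegative and total less than one unit of the final carry. So $F\ge0$ if and only if the final carry is nonnegative.

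The automaton guesses the carry entering each row, with $0$ for the lowest row. It updates the carries of all rows simultaneously while reading the columns. At the end, it checks that the carry leaving each row equals the guess for the next row, and that the carry leaving the top row is nonnegative.

Regular languages are effectively closed under Boolean operations, so it remains to treat $\exists y\,\psi(\bx,y)$. Let $\kappa$ be the constant of $\psi$ from Lemma~\ref{lem:gap}. The exponents of a $K$-bounded $\bx$ have absolute value at most $(K+1)p$. If a witness has $|e(y)|>(K+1+\kappa)p+1$, rescale it until equality holds, keeping the sign of $e(y)$. By Lemma~\ref{lem:gap}, it remains a witness. Hence a $K'$-bounded witness suffices, where $K'=K+\kappa+3$. Take the automaton for $\psi$ and $K'$, require the additional rows of $\bx$ to vanish, and project away these rows and the digits of $y$.
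\end{proof}

\begin{lemma}\label{lem:extreme}
Let $T_p$ be the finite set of $K$-bounded solutions of a formula. One can compute $p_0$, $M$, and finite sets $V_0,\dots,V_{M-1}$ of vectors over $\Q[u^{\pm1}]$ such that, for $p\ge p_0$, the set $V_{p\bmod M}$ evaluated at $u=2^{-p}$ is contained in $T_p$ and contains all vertices of the convex hull of $T_p$.
\end{lemma}
\begin{proof}
Take a deterministic automaton with $Q\ge2$ states from Lemma~\ref{lem:regular}. Put $M=Q!$, $H=Q^2M$, and $p_0=4H$. Let $w$ be the code of a vertex, with $p\ge p_0$. A \emph{loop} is a nonempty factor of $w$ at whose two ends the run is in the same state. For a word $v$, put $\mathrm{val}(v)=\sum_i2^iv_i$. By \eqref{eq:rows}, the encoded tuple is a linear function of $\mathrm{val}(w)$.

Suppose that $w=\alpha v\beta v'\delta$, where $v$ and $v'$ are loops of the same length $\ell$. Then $w^-=\alpha\beta v'v'\delta$ and $w^+=\alpha vv\beta\delta$ are accepted and have length $p$. With $\Delta=2^{|\alpha|}(\mathrm{val}(v\beta)-\mathrm{val}(\beta v'))$, we have
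$$\mathrm{val}(w)-\mathrm{val}(w^-)=\Delta,\qquad \mathrm{val}(w^+)-\mathrm{val}(w)=2^\ell\Delta.$$
So the vertex is a strict convex combination of the tuples encoded by $w^-$ and $w^+$, and therefore equals both. Codes are unique, so $v\beta=\beta v'$. We conclude that \emph{the factor spanned by two disjoint loops of length $\ell$ has period $\ell$}.

Any $Q$ consecutive letters contain a loop. Hence any $H$ consecutive letters contain $M$ disjoint loops of a common length $\ell\le Q$. The first and last of them span a factor of period $\ell$ and length at least $M$. This factor begins with $M/\ell$ copies of the first loop, which together form a loop of length $M$.

Apply this to the first $H$ and the last $H$ letters of $w$. The two resulting loops span a factor of period $M$. Therefore $w=\alpha v^k\delta$, where $|\alpha|,|\delta|\le2H$ and $v$ is a loop of length $M$.

List all triples $(\alpha,v,\delta)$ with these lengths such that $\alpha\delta$ leads to an accepting state and $v$ fixes the state reached by $\alpha$. For each $p\ge p_0$ with $p\equiv|\alpha\delta|\pmod M$, the triple gives an accepted word $\alpha v^k\delta$ of length $p$. Its value is
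$$\mathrm{val}(\alpha)+2^{|\alpha|}\frac{2^{Mk}-1}{2^M-1}\mathrm{val}(v)+2^{|\alpha|+Mk}\mathrm{val}(\delta),\qquad 2^{Mk}=2^{-|\alpha\delta|}u^{-1}.$$
By \eqref{eq:rows}, the encoded tuple is a fixed vector over $\Q[u^{\pm1}]$. Put this vector in $V_{|\alpha\delta|\bmod M}$.
\end{proof}

For the complexity bounds, we use the following standard fact \cite{pottier}. If an integer system $A\bz\le\mathbf b$ has size $s$, then every solution over $\N$ is the sum of one solution and finitely many solutions of $A\bz\le0$, all over $\N$ and with entries at most $2^{\poly(s)}$. In particular, a solvable integer system has a solution of polynomial bit length.

\begin{lemma}\label{lem:power}
Let $\Sigma(\bz,B)$ be a system of linear inequalities over $\N$. A nondeterministic polynomial-time algorithm outputs progressions $\ell_0+\lambda\N$, with $\ell_0,\lambda\in\N$ in binary, whose union over all runs is $\{\ell\in\N:\Sigma(\bz,2^\ell)\text{ is solvable}\}$.
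\end{lemma}
\begin{proof}
Guess $\ell_0,\lambda$, a solution $(\bz_0,B_0)$, and a solution $(\bz_1,g)$ of the homogeneous system, all of polynomial bit length. Output the progression if either $\lambda=0$ and $B_0=2^{\ell_0}$, or
$$g\ge1,\qquad 2^{\ell_0}\ge B_0,\qquad 2^{\ell_0}\equiv2^{\ell_0+\lambda}\equiv B_0\pmod g.$$
Modular exponentiation checks the congruences in polynomial time. In the second case, every $\ell$ in the progression satisfies $2^\ell\in B_0+g\N$. So the output is always sound.

Conversely, decompose a solution with $B=2^\ell$ as above, with entries at most $H=2^{\poly(s)}$. Delete the homogeneous summands whose last entry is zero. If none remain, the first case applies. Otherwise, let $(\bz_1,g)$ be one of them. While at least $g$ homogeneous summands remain, the last entries of some nonempty subfamily sum to a multiple of $g$; delete that subfamily. We are left with a solution $(\bz_0,B_0)$ with entries at most $H^2$, where $B_0\le2^\ell$ and $B_0\equiv2^\ell\pmod g$.

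From $i=g$ on, the sequence $2^i\bmod g$ has a period $\pi\le g$. Let $b=g+\lceil2\log_2H\rceil$. If $\ell<b$, take $(\ell_0,\lambda)=(\ell,0)$. Otherwise, take $\lambda=\pi$ and the least $\ell_0\ge b$ congruent to $\ell$ modulo $\pi$.
\end{proof}

\begin{lemma}\label{lem:exist}
There is a nondeterministic polynomial-time algorithm that, given an existential formula $\varphi(x_1,\dots,x_d)$, outputs systems of linear inequalities over $\Z$ with the following property: $\F_p\models\varphi(2^{e_1},\dots,2^{e_d})$ if and only if $(p,e_1,\dots,e_d)$ extends to a solution of some output system.
\end{lemma}
\begin{proof}
\textbf{Step 1: bounding the exponents.} A float $a$ is a power of two if and only if it satisfies
\begin{equation}\label{eq:pow}
\mathrm{Pow}(a):\qquad a>0\ \wedge\ \exists b\ \big(b=(1+u)a\big).
\end{equation}
Indeed, if $a=m2^k$ with $m$ positive and odd, then $(1+u)a\in\F_p$ means $(2^p+1)m<2^{p+1}$, that is, $m=1$.

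Add $\mathrm{Pow}(x_j)$ for $1\le j\le d$ and drop all quantifiers. Guess which variables vanish and the signs of the others. After substitution, we must describe the exponent vectors $(e_1,\dots,e_n)$ of the positive solutions of a quantifier-free formula $\psi$.

By Lemma~\ref{lem:gap}, these are the vectors related by $\sim_{\kappa p}$ to the exponent vector $(e'_1,\dots,e'_n)$ of a compressed solution. Both $\kappa$ and the bound $K$ in \eqref{eq:K} are polynomial. For each pair of indices, guess which of the three alternatives in the definition of $\sim_{\kappa p}$ holds, and output that linear condition. It remains to describe the $e'_j$.

\textbf{Step 2: cutting the columns.} Write $e'_j=k_jp+i_j$ with $0\le i_j<p$, and guess the integers $k_j\in[-K,K]$. Cut the columns immediately before and after each $i_j$, including $i_0=0$. This gives $m\le2n+3$ segments of unknown lengths $\ell_1,\dots,\ell_m\ge1$. Guess $m$ and the segment $t_j$ that consists of column $i_j$, with $k_0=0$ and $t_0=1$. Output
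$$\ell_t\ge1,\qquad p=\ell_1+\dots+\ell_m,\qquad \ell_{t_j}=1,\qquad e'_j=k_jp+\ell_1+\dots+\ell_{t_j-1}.$$
Let $B_t=2^{\ell_t}$, and let $z_{j,k,t}\in\{0,\dots,B_t-1\}$ be the integer formed by the digits of $x_j$ in row $k$ and segment $t$. Then $x_j$ is a float of exponent $e'_j$ exactly when $z_{j,k_j,t_j}=1$ and $z_{j,k,t}$ vanishes outside
$$\{k=k_j,\ t\le t_j\}\cup\{k=k_j-1,\ t\ge t_j\}.$$
For $x_0=1$, we require all entries other than $z_{0,0,1}$ to vanish.

\textbf{Step 3: guessing the carries.} For each inequality \eqref{eq:form} of $\psi$, put $D_{k,t}=\sum_{j,r}c_{j,r}z_{j,k+r,t}$, so that $|D_{k,t}|\le C(B_t-1)$. Propagate carries as in Lemma~\ref{lem:regular}, now one segment at a time. The carries $\gamma$ and $\gamma'$ entering and leaving $(k,t)$ lie in $[-C,C]$ and are characterized by
$$0\le D_{k,t}+\gamma-\gamma'B_t\le B_t-1.$$
Guess all of these polynomially many carries, starting from zero. The final carries determine the truth values of the inequalities. Reject unless these values satisfy $\psi$.

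Every condition on the digits is now linear in $B_t$ and the $z_{j,k,t}$ for a \emph{single} $t$. We thus have $m$ independent systems of polynomial size. Lengths $\ell_t$ come from a solution consistent with our guesses if and only if the $t$-th system is solvable with $B_t=2^{\ell_t}$ for every $t$. Apply Lemma~\ref{lem:power} to each system, and output the linear condition that $\ell_t$ lies in the resulting progression.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}
Let $t$ be a form with positive value. Then $y=\round t$ if and only if there are $a,z\in\F_p$ such that $\mathrm{Pow}(a)$, $a\le t<2a$, $a\le y\le2a$, and
$$2|t-y|<ua\quad\text{or}\quad\big(2|t-y|=ua\ \text{ and }\ z=y+2a\big).$$
Indeed, the floats in $[a,2a]$ are the multiples of $ua$. Moreover, $y+2a\in[3a,4a]$ is a float exactly when $y$ is a multiple of $2ua$, that is, when its significand is even. Negative $t$ is symmetric, and $\round0=0$. So rounding a form is existentially definable. This covers additions and biases, and both activations are quantifier-free definable.

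Now consider a weight $cu^r$ with $c\ne0$, and write $2^{-e(c)}c=a/b$ with integers $a$ and $b>0$. Since $\round c$ is a nearest multiple of $u2^{e(c)}$ to $c$,
\begin{equation}\label{eq:weight}
\round c=c+u2^{e(c)}j/b\qquad\text{for an integer $j$ with }|j|\le b/2.
\end{equation}
Guess $j$ and assert \eqref{eq:weight}. The product $\round{cu^r}\otimes x$ is then the rounding of the form $(c+u2^{e(c)}j/b)u^rx$. Introducing one variable per operation completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:regular} with $n=0$. The set $\{p:\F_p\models\varphi\}$ is the set of word lengths of a regular language. It is therefore eventually periodic and computable from the automaton.

For the converse, the sentence $2^ru=1$ defines $\{r\}$. The sentence
$$2^ru\le1\ \wedge\ \exists x\ \big((2^M-1)x=1-2^ru\big)$$
holds exactly when $p\ge r$ and $2^M-1$ divides $2^{p-r}-1$, that is, when $p\in r+M\N$. Finite unions of these sets give all eventually periodic sets. \qed

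\subsection{Proof of Theorem~\ref{thm:cone}}
Let $\kappa$ be the constant of $\varphi$ from Lemma~\ref{lem:gap}. We regard solutions as vectors $(y_0,\dots,y_n)$ with $y_0=1$. A \emph{truncation} of a solution keeps the entries in a set $J\subset\{0,\dots,n\}$ and replaces the others by zero, subject to
$$e(y_j)-e(y_i)>\kappa p\qquad\text{for all }j\in J,\ i\notin J\text{ with }y_iy_j\ne0.$$
The displayed inequality holds exactly when some power of two $a$ satisfies $|y_i|<a\le u^\kappa|y_j|$. So the truncations are the solutions of a formula in $n+1$ variables. Let $T_p$ be the set of $K$-bounded truncations, with $K$ as in \eqref{eq:K}. We claim that $T_p$ generates the required cone.

First, take a truncation, and multiply the entries of its solution outside $J$ by $2^{-N}$. By Lemma~\ref{lem:gap}, the result is a solution if $0\in J$, and is $2^{-N}$ times a solution otherwise. Letting $N\to\infty$ shows that the truncation lies in the closed cone.

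Second, let $\bx$ be a solution and $\by$ its compression, which is also a solution. The gaps larger than $\kappa p$ split the nonzero entries into groups $1,\dots,m$, numbered from the largest exponents down. On group $s$ we have $x_j=\lambda_sy_j$. Since compression only shrinks gaps, $\lambda_1\ge\dots\ge\lambda_m>0$. Let $\by^{(s)}\in T_p$ keep the first $s$ groups, and put $\lambda_{m+1}=0$. Then
$$\bx=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})\by^{(s)}.$$
So every solution lies in the cone generated by $T_p$, which is closed because $T_p$ is finite. This proves the claim. Lemma~\ref{lem:extreme}, applied to $T_p$, now gives the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:error}}
Regard $g$ and $h$ as linear functions of $(x_0,\dots,x_n)$. A real number $\lambda$ is an upper bound for $g/h$ on $S_p$ if and only if $g(\bt)\le\lambda h(\bt)$ for all generators $\bt$ from Theorem~\ref{thm:cone}. These satisfy $h(\bt)\ge0$. Hence the supremum is $+\infty$ if some generator has $h(\bt)=0<g(\bt)$. Otherwise, it is the maximum of $g(\bt)/h(\bt)$ over generators with $h(\bt)>0$, where an empty maximum is $-\infty$.

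A Laurent polynomial has constant sign for all $u>0$ below a computable threshold. So in each residue class, the same case and the same generator apply for all large $p$. If $h=1$, then $h(\bt)=t_0\in\{0,1\}$, which gives a Laurent polynomial.

For a network, use Lemma~\ref{lem:net} to introduce $y=f(\bx;\F_p)$. Split the domain according to the exact activation pattern and the signs of $f(\bx;\R)$ and $y-f(\bx;\R)$. On each of the finitely many parts, the numerator and denominator are forms. Take a common modulus and the eventual maximum over the parts. \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{sec:pfnp}
Lemma~\ref{lem:net} turns a verification instance nondeterministically into an existential sentence. Lemma~\ref{lem:exist} with $d=0$ turns such a sentence into an integer linear system of polynomial size. If $p$ is given, add the equation that fixes it. A solvable system has a solution of polynomial bit length. This gives membership in NP and the bound on $p$.

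For hardness, take a 3-CNF formula. Represent the two literals of the $i$-th variable by $\relu(x_i)$ and $\relu(-x_i)$. For a clause with literal values $l_1,l_2,l_3$, use the neuron $\relu(((1\ominus l_1)\ominus l_2)\ominus l_3)$. Let $f$ be the sum of the clause neurons, and let $\psi$ say that $\bx\in[-1,1]^d$ and $y=0$.

A satisfying assignment in $\{-1,1\}^d$ is a counterexample in every format. Conversely, a rounded sum of nonnegative floats vanishes only if all of them vanish. So at a counterexample, each clause has a positive literal. Opposite literals cannot both be positive, and we obtain a satisfying assignment. Existential sentences are NP-hard because they contain propositional logic. \qed

\subsection{Proof of Proposition~\ref{prop:late}}
Let $y_0=\relu(x)$ and, for $0\le k<n$, let
$$y_{k+1}=3\otimes y_k,\qquad r_k=(y_{k+1}\ominus2y_k)\ominus y_k.$$
Let $s$ be the rounded sum of all neurons $\relu(r_k)$ and $\relu(-r_k)$. Put
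$$b=\relu\big(2\ominus(y_n\oplus1)\big),\qquad f=\relu\big(((1\ominus y_n)\ominus2b)\ominus4^{n+1}s\big).$$
Under exact arithmetic, $s=0$ and $b=\relu(1-y_n)$, so $f=0$.

Now work in $\F_p$. If $y_n\ge1$, then $f=0$. If $y_n\le1-u$, then $y_n\oplus1\in[1,2]$, so the subtraction in $b$ is exact and $b\ge1-y_n-u/2\ge(1-y_n)/2$. Hence $2b\ge1\ominus y_n$, and again $f=0$. The only remaining value is $y_n=1-u/2$. In this case $y_n\oplus1=2$, so $f=\relu(u/2\ominus4^{n+1}s)$.

Since $2y_k\le y_{k+1}\le4y_k$, the first subtraction in $r_k$ is exact. Thus $r_k=0$ if and only if $y_{k+1}=3y_k$. If $r_k\ne0$, then \eqref{eq:basic} gives $|r_k|\ge uy_k/2\ge u4^{-n-1}$, and $f=0$. So $f\ne0$ exactly when all $n$ products are exact and $3^nx=1-u/2$. Such a float $x$ exists if and only if $3^n$ divides $2^{p+1}-1$. The order of $2$ modulo $3^n$ is $2\cdot3^{n-1}$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}
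For part 1, treat the parameters as variables, and guess the values of all $\step$ neurons on all data points. Every product then has one variable factor and one known rational factor. As in Lemma~\ref{lem:net}, the consistency of the guess and the required outputs form an existential sentence. Theorems~\ref{thm:main} and~\ref{thm:np} apply.

For part 2, we use Matiyasevich's theorem in the following form \cite{matiyasevich}. It is undecidable whether a system of equations of the types $X=1$, $X+Y=Z$, and $XY=Z$ has a solution in positive integers. Given such a system, we build a three-layer architecture without biases. It consists of components with separate inputs, which meet only in the output sum. A component whose inputs are zero contributes only zeros.

\textbf{Step 1: additive equations.} A \emph{wire} has one input $\xi$ and contributes the summand $c\otimes\relu(a\otimes\relu(w\otimes\xi))$. Its value at $\xi=1$ is an arbitrary float, which we regard as a variable. A data point switches on a set of wires and requires the left-to-right sum of their values to be $0$ or $1$.

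The equation $X\oplus X'=0$ forces $X'=-X$. So we can place a fresh copy of any variable, or of its negative, at any position of the output sum. We can therefore impose $X=1$ and $X\oplus Y=Z$, and hence any equation built from $1,\oplus,\ominus$. Fresh copies also keep the data points distinct.

We can impose $X\ge0$ as well. Give the first neuron of a wire two inputs. Require the value $1$ when only the first is on, and the value $X$ when only the second is on. This forces $c>0$ and $X\ge0$, and permits every float $X\ge0$.

\textbf{Step 2: integers.} Put $W_0=1$, and require $W_i\ge0$ and $W_i\oplus W_{i-1}=W_i$ for $i=1,2,3$. By \eqref{eq:basic}, this forces $W_i\ge2^{i(p+1)}$. Equality is allowed by the tie rule. For each unknown $X$ of the system, require
$$X\ominus1\ge0,\qquad (W_1\oplus2X)\ominus W_1=2X,\qquad (32X\oplus1)\ominus32X=1,$$
where the multiples are formed by exact doubling. Floats of size at least $2^{p+1}$ are even integers, and an even integer rounds to an even integer. So the first two conditions force $X$ to be a positive integer, and the third forces $X<2^{p-4}$. Conversely, every such integer satisfies them when $W_1=2^{p+1}$. In particular, $u\le1/32$, and the sum of two unknowns is exact. This handles the equations $X=1$ and $X+Y=Z$.

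\textbf{Step 3: products.} For an equation $XY=Z$, add a component with two inputs $\xi_1,\xi_2$ and the first-layer neuron $h=\relu((w_1\otimes\xi_1)\oplus(w_2\otimes\xi_2))$. It contributes two summands, in this order:
$$S=c\otimes\relu(a\otimes h),\qquad T=c'\otimes\relu(a'\otimes h).$$
Let $h_i,S_i,T_i$ be the values when only $\xi_i$ is on. Put $(A_1,B_1)=(X,1)$, $(A_2,B_2)=(Z,Y)$, and $N_i=A_i\oplus B_i$. By placing wires before, between, and after the two summands, impose
\begin{equation}\label{eq:gadget}
(S_i\oplus T_i)\ominus N_i=0,\qquad \big(((W_3\oplus S_i)\ominus W_3)\oplus T_i\big)\ominus B_i=0\qquad(i=1,2).
\end{equation}
If $XY=Z$, these equations hold with $w_1=a=a'=c'=1$, $w_2=Y$, and $c=X$.

Conversely, assume \eqref{eq:gadget}. We have $0<N_i=A_i+B_i<2^{p-3}$, so $S_i\ne-T_i$. By \eqref{eq:basic},
$$|S_i|\le2^{p+1}N_i<2^{2p-2}<uW_3/4.$$
Hence $W_3\oplus S_i=W_3$, and the second equation gives $T_i=B_i$. The first then gives $|S_i-A_i|\le uN_i/2$. In particular, $|S_1-X|\le uX$. Since $S_1,T_1,T_2$ are positive, so are $a,c,a',c',h_1,h_2$.

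Each of $S_i$ and $T_i$ results from two rounded multiplications. Without rounding, $S_2T_1$ would equal $S_1T_2$. Therefore $S_2=\theta S_1Y$, where $\rho^{-4}\le\theta\le\rho^4$ and $\rho=(2+u)/(2-u)$. As $u\le1/32$, this gives $|S_2-XY|\le6uXY$. Consequently,
$$|Z-XY|\le\tfrac u2(Z+Y)+6uXY\le7u\max\{Z,XY\}.$$
Since $7u<1/2$, we get $XY\le2Z$, and then $|Z-XY|\le14uZ<1$. Both numbers are integers, so $Z=XY$.

We have shown that $p\in P$ if and only if the system has a solution in positive integers below $2^{p-4}$. Hence it is undecidable whether $P\ne\emptyset$. A computable bound on $\min P$ would reduce solvability to a finite search, so no such bound exists. \qed

\section{Proofs of results under $\F_{p,q}$}\label{sec:pffpq}

\subsection{Proof of Lemma~\ref{lem:netpq}}
A number $x\in\F_p$ lies in $\F_{p,q}$ if and only if $|x|<2\omega$ and either $|x|\ge\nu$ or $|x|+\nu\in\F_p$. This condition is existential.

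For a form with value $0\le t<\nu$, its rounding to $\F_{p,q}$ is $\round{t+\nu}-\nu$. Indeed, both grids have spacing $u\nu$, and $\nu$ is an even multiple of that spacing. For $t\ge\nu$, the rounding is $\round t$ if $\round t<2\omega$, and $+\infty$ otherwise. Negative $t$ is symmetric. We guess which parameters and intermediate values are $\pm\infty$ or NaN. The result of an operation with such an operand depends only on these types and on the signs of the finite operands, so a formula can check the guess.

For a nonzero rational weight $c$ that does not overflow, \eqref{eq:weight} holds with $e(c)$ replaced throughout by $\max\{e(c),e_{\min}\}$. This integer lies between $e(c)$ and $\max\{e(c),0\}$, so it can be guessed as well. The rest of the proof of Lemma~\ref{lem:net} is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:mainpq}}
Take $\kappa$ from Lemma~\ref{lem:gap} and $K$ from \eqref{eq:K}. The tuple $(2^{e_j})_j$ satisfies $\varphi$ if and only if it is $\sim_{\kappa p}$-related to a $K$-bounded solution $(2^{e'_j})_j$. This relation is a Presburger condition on $p$, the $e_j$, and the $e'_j$. So it suffices to treat $K$-bounded tuples.

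Write $e'_j=k_jp+i_j$ with $0\le i_j<p$. There are finitely many choices for the $k_j$ and for the order of the $i_j$, including equalities. For each choice, the code has the shape $a_10^{\ell_1}\cdots a_m0^{\ell_m}$. Here the $a_t$ are fixed nonzero letters, $0$ is the zero letter, and $p$ and the $e'_j$ are affine functions of the $\ell_t$. In a deterministic automaton from Lemma~\ref{lem:regular}, the state reached from a given state by $0^\ell$ is eventually periodic in $\ell$. Hence acceptance is a computable Presburger condition on $(\ell_1,\dots,\ell_m)$. This proves the first assertion.

For the second, write $B$ in place of $2^q$. Consider the even $B\ge4$ for which some $p$ satisfies the given inequalities and makes $\varphi(2^{2-B/2},2^{B/2-1})$ false. They form a Presburger subset of $\N$, which is effectively eventually periodic. The powers of two are eventually periodic modulo its period, so we can decide whether it contains one. \qed

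\subsection{Proof of Theorem~\ref{thm:nppq}}
Lemmas~\ref{lem:netpq} and~\ref{lem:exist} turn the instance nondeterministically into an integer linear system in $p$, $e_{\min}$, $e_{\max}$, and auxiliary unknowns. Add an unknown $B\ge4$, the equations $2e_{\min}=4-B$ and $2e_{\max}=B-2$, and the given inequalities with $B$ in place of $2^q$. Write the other integer unknowns as differences of natural numbers, and apply Lemma~\ref{lem:power}. The output progressions together consist of exactly those $q$ for which an allowed format has a counterexample. We accept if a progression is output.

If $p$ and $q$ are given, we add the equation that fixes $p$ and check that $q$ lies in the output progression. The reduction in Section~\ref{sec:pfnp} works in every $\F_{p,q}$ and gives hardness. \qed

\section{Discussions}\label{sec:disc}
Our positive results use only that the operations are definable by formulas. They therefore also cover Leaky-$\relu$, max pooling, and any fixed summation order. Outside machine learning, they cover fixed-size algorithms made of additions, comparisons, and multiplications by rational constants, such as the accumulation networks of \cite{zhang}. For all of these, an optimal error bound under $\F_p$ can in principle be computed.

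We have not implemented the procedures, and we do not claim that they scale to large networks. In Lemma~\ref{lem:regular}, each alternation of quantifiers may cost an exponential. Lemma~\ref{lem:exist} is the more promising basis for a tool, since it produces linear integer constraints whose size does not depend on $p$.

Several settings remain outside our results: smooth activations, several independently varying precisions, and weights that depend on $q$. We also do not know whether memorization in some precision is decidable for two-layer $\relu$ architectures.

\section{Conclusion}\label{sec:concl}
We determined how the behavior of a $\relu$ or $\step$ network can depend on its floating-point format. Under $\F_p$, every first-order property is eventually periodic in $p$, and worst-case errors have computable closed forms (Theorem~\ref{thm:main} and Corollary~\ref{cor:error}). Under $\F_{p,q}$, the dependence is a Presburger condition on the precision and the exponent range (Theorem~\ref{thm:mainpq}). In both cases, searching all formats for a counterexample has the same complexity as searching the reals (Theorems~\ref{thm:np} and~\ref{thm:nppq}). Decidability ends when the weights of a $\relu$ network are unknown: the precision that a given architecture needs to memorize a dataset has no computable bound (Theorem~\ref{thm:mem}).

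\end{document}
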